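# Tree-Augmented Naive Credal Classification by Leaf Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree-augmented naive credal classifier represents imprecise knowledge by sets of conditional distributions. Fagiuoli and Zaffalon showed that, when these sets are separately specified, an incomplete instance can be classified exactly in time linear in the number of attributes, for a fixed number of states and a fixed cost of local optimization. This paper gives a simpler proof of their result, including both of its complexity bounds. The propagation is reduced to one operation, the deletion of a leaf, and its exactness to one inequality.

**Keywords:** Classification, Credal sets, Credal networks, Variable elimination, Probability intervals.

## 1 Introduction

A classifier predicts the class of an object from its attributes. The *tree-augmented naive Bayes classifier* (TAN) does so with a Bayesian network in which each attribute depends on the class and on at most one other attribute [8]. Replacing each conditional distribution by a set of distributions gives the *tree-augmented naive credal classifier* (TANC) of Fagiuoli and Zaffalon [7] (see also [16]), which extends the naive credal classifier [15]. A TANC discards a class only if some competitor beats it under every distribution of the model.

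When attributes are missing, comparing two classes means optimizing a polynomial that may have exponentially many terms. The main result of [7] is that, for separately specified sets, a linear number of local linear programs solves this problem exactly. The proof prunes the unobserved leaves and splits the graph into trees. It then merges each subtree into a joint variable, using one operation for observed nodes and another for unobserved ones. A merged variable is no longer separately specified. Both operations must therefore be shown to preserve a weaker property, *consistency of extremes*: a single network attains the bounds for all states of the subtree's parent.

Later work offers other routes. Credal sum-product networks are optimized by a short bottom-up induction [10]. To apply it here, one must compile the TANC into a circuit and show that nothing is lost, since compilation in general gives only a bound [14]. Consistency is also still needed, because the children of a sum node share parameters and their optima must be attained together. A direct induction on the subtrees of the TANC has the same obligation. The recursions of [5, 6] concern a different joint model, based on epistemic irrelevance.

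The proof given here does not optimize over subtrees. We write the observations as non-negative weights on the nodes, and minimize over the conditional table of a single leaf. The result is an expression of the same form, with that leaf deleted and its parent's weight changed. All remaining credal sets are the original ones, so there is no consistency to establish. Pruning, merging, compilation and the distinction between observed and unobserved nodes are not needed either.

The contribution is this shorter argument. The numbers it computes are essentially those of [7], a credal form of Pearl's likelihood messages [11]. Its method is variable elimination [2], which has been studied for separately specified credal sets in [12]. The closest precedent is the proof of Theorem 1 of Mauá et al. [9]. That proof also optimizes one table at a time, for prediction in hidden Markov models, with separate steps for state and manifest nodes. Placing a weight on every node lets one step handle any forest and any pattern of observations.

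Section 2 fixes the notation and Section 3 states the theorem. Section 3.1 proves exactness and Section 3.2 counts the operations. Section 4 specializes the algorithm to intervals learned from data. The only outside result we use is linear-time median selection, and only for the bound on probability intervals.

## 2 Basic concepts

### 2.1 Notations

The class $C$ takes values in a finite set $\Omega_C$. The attributes $A_1,\dots,A_n$ ($n\ge1$) take values in finite sets $\Omega_1,\dots,\Omega_n$, each of size at most $\overline\Omega$. An *instance* $e$ assigns states to an arbitrary subset of the attributes. Underlines and overlines denote minima and maxima over the model. Arithmetic operations and comparisons have unit cost.

### 2.2 Credal sets and Bayesian networks

A *credal set* is a non-empty polytope of probability distributions. In a Bayesian network, each node has a *table*, with one *row* (a conditional distribution) for each joint state of its parents. A credal network gives a local credal set for each row. As in [7], we assume throughout that these sets are *separately specified*: every way of picking one row from each set is allowed.

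A credal set is given by *probability intervals* if it consists of the distributions $p$ with $l(x)\le p(x)\le h(x)$ for all $x$. The intervals are *reachable* if every endpoint is attained by some member of the set [4].

## 3 Credal TANs

In a TANC, the node $C$ is a parent of every attribute, and each attribute has at most one further parent. We add a dummy variable $A_0$ with a single state, and make it the further parent of the attributes that have none. We number the attributes so that the further parent $A_{\pi(i)}$ of $A_i$ satisfies $\pi(i)<i$.

The model $\mathcal P$ consists of the distributions

$$
P[c,a_1,\dots,a_n]=P[c]\prod_{i=1}^n P[a_i\mid c,a_{\pi(i)}],
$$

where $P[C]$ ranges over a credal set $\mathcal P_C$ and each row $P[A_i\mid c,u]$ ranges over a credal set $\mathcal P_i^{c,u}$. We write $P[e\mid c]$ for the sum of $\prod_i P[a_i\mid c,a_{\pi(i)}]$ over the joint states that agree with $e$. Thus $P[c,e]=P[c]\,P[e\mid c]$, and no probability needs to be positive.

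A class $c_1$ *credal-dominates* a class $c_2$ if

$$
\min_{P\in\mathcal P}\big(P[c_1,e]-P[c_2,e]\big)>0. \tag{1}
$$

The *credal classification* of $e$ is the set of undominated classes. Let $L$ bound the time needed to optimize a linear function over one local credal set, $\mathcal P_C$ included.

**Theorem 1** *Consider a TANC with separately specified credal sets and a possibly incomplete instance $e$. The extremes $\underline P[e\mid c]$ and $\overline P[e\mid c]$ for all classes $c$, and the credal classification of $e$, can be computed exactly in time*

$$
O\big(n\overline\Omega^{2}|\Omega_C|+nL\overline\Omega|\Omega_C|+L|\Omega_C|^2\big). \tag{2}
$$

*If all the local credal sets are given by reachable probability intervals, they can be computed in time*

$$
O\big(n\overline\Omega^{2}|\Omega_C|\big). \tag{3}
$$

These are bounds (5) and (6) of [7], except that (6) has an additional term $|\Omega_C|^2$.

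As in [7], the classification follows from the extremes. For $c_1\ne c_2$, the quantities $P[e\mid c_1]$, $P[e\mid c_2]$ and $P[C]$ depend on disjoint sets of rows. Since $P[c_1],P[c_2]\ge0$, the minimum in (1) is the value of the linear program

$$
\min_{p\in\mathcal P_C}\Big(p(c_1)\,\underline P[e\mid c_1]-p(c_2)\,\overline P[e\mid c_2]\Big). \tag{4}
$$

### 3.1 The core algorithm

Fix a class $c$, omit it from the rows, and let $T_i$ denote the table of $A_i$ for this class. Given *weights* $w_i:\Omega_i\to[0,\infty)$, define for $0\le k\le n$

$$
S_k(w)=\sum_{a_0,\dots,a_k} w_0(a_0)\prod_{i=1}^k P[a_i\mid a_{\pi(i)}]\,w_i(a_i).
$$

This is a function of the tables $T_1,\dots,T_k$.

#### 3.1.1 Leaf deletion

For $k\ge1$, the node $A_k$ is a leaf of the tree on $A_0,\dots,A_k$. To *delete* it, we multiply the weight of its parent by the non-negative function

$$
m(u)=\min_{p\in\mathcal P_k^{c,u}}\sum_{x\in\Omega_k}p(x)\,w_k(x),\qquad u\in\Omega_{\pi(k)}. \tag{5}
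$$

Call the resulting weights $w'$.

**Proposition 1** *For any fixed $T_1,\dots,T_{k-1}$, we have $\min_{T_k}S_k(w)=S_{k-1}(w')$. The same holds with maxima here and in (5).*

**Proof.** Let $b(a)$ be the term of $S_{k-1}(w)$ indexed by $a=(a_0,\dots,a_{k-1})$. It is non-negative and does not involve $T_k$. Hence

$$
S_k(w)=\sum_a b(a)\sum_x P[x\mid a_{\pi(k)}]\,w_k(x)\;\ge\;\sum_a b(a)\,m(a_{\pi(k)})=S_{k-1}(w').
$$

Equality holds when each row of $T_k$ is a minimizer in (5), a choice that separate specification allows. For maxima, reverse the inequality. ∎

#### 3.1.2 Algorithm

1. For $0\le i\le n$, set $w_i(x)=0$ if $e$ assigns to $A_i$ a state other than $x$, and $w_i(x)=1$ otherwise.
2. Delete $A_n,A_{n-1},\dots,A_1$, in this order.
3. Return the single entry of $w_0$.

After step 1, $S_n=P[e\mid c]$ by definition. Applying Proposition 1 at each deletion, with the weights current at that time, gives

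$$
\underline P[e\mid c]=\min_{T_1,\dots,T_n}S_n=\min_{T_1,\dots,T_{n-1}}S_{n-1}=\dots=S_0=w_0 .
$$

The same run with maxima returns $\overline P[e\mid c]$. Together with (4), this proves exactness.

### 3.2 Computational complexity

The algorithm runs twice for each class. A run solves (5) at most $n\overline\Omega$ times, each at cost $O(\overline\Omega+L)$. Fewer than $|\Omega_C|^2$ programs (4) remain. This proves (2).

For (3), we need to solve (5) and (4) quickly over intervals. Both solutions are known [1, 4, 15], and [7] obtains them by citation. We include the arguments for completeness.

*Program (5).* To minimize $\sum_x p(x)w(x)$ for any real function $w$, order the states by non-decreasing $w$. Start from $p=l$ and distribute the remaining mass $1-\sum_x l(x)$ in that order, filling each state up to $h(x)$ before moving on. There is then a threshold $t$ such that $p=h$ where $w<t$, and $p=l$ where $w>t$. Every feasible $q$ satisfies

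$$
\sum_x\big(q(x)-p(x)\big)w(x)=\sum_x\big(q(x)-p(x)\big)\big(w(x)-t\big)\ge0,
$$

because each term of the second sum is non-negative. So $p$ is optimal. Maxima are found by negating $w$.

Sorting can be avoided, since the median of $d$ items of a totally ordered set can be found in $O(d)$ worst-case time [3]. Split the states at the median of $w$, breaking ties by index. If the cheaper half has room for the remaining mass, continue in that half. Otherwise fill it and continue in the other half. Stop when one state is left, and give it the remaining mass. The time is $O(\overline\Omega+\overline\Omega/2+\cdots)=O(\overline\Omega)$, so all the runs together take $O(n\overline\Omega^2|\Omega_C|)$.

*Program (4).* Let $l,h$ now be the endpoints for $\mathcal P_C$. An order with $c_2$ first and $c_1$ last is non-decreasing for the coefficients of (4). It is also non-decreasing for those of the objectives $p(c_1)$ and $-p(c_2)$. The distribution built above thus minimizes all three, and reachability gives $p(c_1)=l(c_1)$ and $p(c_2)=h(c_2)$. Hence $c_1$ credal-dominates $c_2$ exactly when

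$$
l(c_1)\,\underline P[e\mid c_1]>h(c_2)\,\overline P[e\mid c_2].
$$

This inequality never holds for $c_1=c_2$. A class $c$ is therefore undominated exactly when

$$
h(c)\,\overline P[e\mid c]\ \ge\ \max_{c'\in\Omega_C}\,l(c')\,\underline P[e\mid c'].
$$

Computing the maximum once and testing every class takes $O(|\Omega_C|)$. This proves (3) and completes the proof of Theorem 1. ∎

## 4 Inducing TANCs

In [7], each local credal set is learned from complete data with Walley's imprecise Dirichlet model [13]. Suppose that $N$ records have class $c$ and parent state $u$, and that $n_x$ of them have $A_k=x$. For a parameter $s>0$, the endpoints are $l(x)=n_x/(N+s)$ and $h(x)=(n_x+s)/(N+s)$.

The mass to be distributed in Section 3.2 is then $s/(N+s)$, which is the width of every interval. All of it goes to a cheapest state, and (5) becomes the familiar lower expectation

$$
m(u)=\frac{\sum_x n_x\,w_k(x)+s\min_x w_k(x)}{N+s}.
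$$

The upper run uses $\max_x$ in place of $\min_x$. For these classifiers, leaf deletion needs neither a linear programming solver nor median selection.

## 5 Conclusions

Exact propagation in a separately specified TANC rests on one fact: optimizing a weighted sum $S_k$ over the table of a leaf gives a weighted sum $S_{k-1}$. The absorption and removal operations of [7] both amount to successive leaf deletions. Pruning is the case $w_k\equiv1$, and the product over the trees of a forest is what accumulates in $w_0$.

Each assumption has one role in Proposition 1. Non-negative weights fix the direction of the inequality, separate specification makes it tight, and the tree structure lets the new factor be stored at a single parent.
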